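\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,graphicx,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{model}[theorem]{Model}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\cW{\mathcal{W}}
\def\cE{\mathcal{E}}
\def\cN{\mathcal{N}}
\def\sw{w^*}
\def\bw{\bar w}
\def\eps{\epsilon}
\newcommand\inn[1]{\langle #1\rangle}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Ber}{Ber}

\title{Robust Linear Regression with Obliviously Corrupted Features}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An oblivious adversary, which perturbs a fraction $\alpha$ of the labels without seeing the samples, cannot prevent consistent linear regression. We let the same adversary shift the \emph{features} too, jointly with the labels. The laws of the features and of the noise remain unknown.

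We show that consistency survives, and determine its price. Consider $T$ samples, features in the unit ball, and noise bounded by $\sigma$. \textbf{(i)} If the feature covariance is at least $\rho I$, consistency is possible for $\alpha<(1-\sqrt{1-\rho})/2$, and this threshold is exact in one dimension. For $\alpha\le\rho/400$, a one-pass gradient method attains the minimax rate $\sigma\alpha/(\rho\log T)$. \textbf{(ii)} If the marginals of the features have densities bounded by $\kappa$, every $\alpha<1$ can be tolerated, and the minimax error has order
$\frac{\sigma\kappa\alpha}{(1-\alpha)^2}\cdot\frac{\log(e/(1-\alpha))}{\log T}$.
Exactly one factor $1/(1-\alpha)$ is the price of not knowing the noise law. \textbf{(iii)} We obtain these rates for every profile of noise moments. Consistency is possible if and only if the profile satisfies Carleman's condition.
\end{abstract}

\section{Introduction}

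A faulty sensor or channel need not distinguish between the inputs and the output of a learning problem. When it damages a record, it may damage every field. Such faults are typically unrelated to the value being recorded, and one may hope that with enough data their effect disappears.

In linear regression, two kinds of adversaries have been studied. \textbf{(a)} An \emph{adaptive} adversary sees the data and may replace both features and labels. It forces an error that does not vanish with the sample size. \textbf{(b)} An \emph{oblivious} adversary adds perturbations that are independent of the data. Against it, \citet{norman} obtain error $\tilde O(1/\sqrt T)$ for any corrupted fraction $\alpha<1$, assuming only bounded features with positive definite covariance and bounded independent noise. However, this adversary may touch only the labels.

The two models thus differ both in what the adversary sees and in what it may modify. Which difference is responsible for consistency? We keep the setting of \citet{norman} and let the oblivious adversary add an arbitrary random vector to the whole sample. This removes the basis of their method, namely that the observed features are independent of the residual at the true parameter. Deconvolution is not available either, since none of the three distributions involved is known.

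Nevertheless, obliviousness alone gives consistency, at a logarithmic rate. Our contributions, stated here for noise bounded by $\sigma$, are the following (see Table~\ref{tab}).
\begin{itemize}
\item For covariance $\Sigma\succeq\rho I$, consistency is possible when $\alpha<(1-\sqrt{1-\rho})/2$. This threshold is exact for $d=1$, and asymptotically exact as $d\rho\to0$. For $\alpha\le\rho/400$ we give a linear-time algorithm with error $O(\sigma\alpha/(\rho\log T))$, and a matching lower bound. The algorithm needs no knowledge of $\alpha$, $\rho$ or the noise.
\item For features with bounded marginal densities, we determine the minimax error up to universal constants for every $\alpha\in(0,1)$. Apart from a logarithm, which is also necessary, it grows as $(1-\alpha)^{-2}$. If the noise law is revealed, this becomes $(1-\alpha)^{-1}$.
\item If the $L_k$ norms of the noise are bounded by $\sigma_k$, then $\sigma/\log T$ is replaced by the reciprocal of $\sum_{k\le\log T}1/\sigma_k$. In particular, the minimax error vanishes exactly when this series diverges.
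\end{itemize}
The rates hold for all sufficiently large $T$. Outside the range $\alpha\le\rho/400$ our estimator is not computationally efficient.

\subsection*{Related Work}

Oblivious corruption of labels was studied for Gaussian features by \citet{suggala} and \citet{pesme}, for well-spread designs by \citet{dorsi}, and for general bounded features by \citet{norman} and \citet{dkpt}. \citet{dgkpx} let the label corruptions depend on the features. All of these works assume that the features are observed exactly. When an adaptive adversary corrupts the features, the optimal error is a positive function of $\alpha$ \citep{kkm}, even for independent noise \citep{bakshi}. We know of no earlier consistency result for our model.

\paragraph{Mean-shift contamination:} The closest results concern location estimation. \citet{kotekal}, following \citet{cai}, find logarithmic minimax rates for the mean of a Gaussian when a fraction of the samples is shifted. \citet{dikl} treat a general \emph{known} base distribution, with polynomially related upper and lower bounds on the sample complexity. From this line we take two ideas: to work at the highest frequency at which the noise is still visible, and to prove lower bounds by matching Fourier transforms on a band. In our problem the clean distribution is unknown and nonparametric, and most samples may be corrupted.

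\paragraph{Errors in variables:} Identifying a slope from noisy features through characteristic functions goes back to \citet{reiersol}, and \citet{gassiat} deconvolve noise of unknown law. These results need the errors in different coordinates to be independent, or jointly Gaussian. Our adversary may couple them arbitrarily, for instance along a false regression line.

\begin{table}[t]
\centering
\resizebox{\textwidth}{!}{\begin{tabular}{||lcccc||}
\hline
Paper & Adversary & Features & Noise & Error\\
\hline\hline
\citet{norman} & oblivious, labels & $\Sigma\succeq\rho I$ & unknown & $\tilde O\big(\frac{D+\sigma}{(1-\alpha)\rho\sqrt T}\big)$\\[1ex]
\citet{bakshi} & adaptive, both & hypercontractive & unknown & does not vanish\\[1ex]
\citet{kotekal} & oblivious, $\alpha\le\frac14$ & none (location) & Gaussian & $\Theta\big(\frac{\sigma\alpha}{\sqrt{\log T}}\big)$\\[1ex]
\hline
This paper & oblivious, both, $\alpha\le\frac{\rho}{400}$ & $\Sigma\succeq\rho I$ & unknown & $\Theta\big(\frac{\sigma\alpha}{\rho\log T}\big)$\\[1ex]
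This paper & oblivious, both, $\alpha<1$ & densities $\le\kappa$ & unknown & $\Theta\big(\frac{\sigma\kappa\alpha\log(e/(1-\alpha))}{(1-\alpha)^2\log T}\big)$\\[1ex]
\hline
\end{tabular}}
\caption{Estimation error (not squared) for large $T$. Unknown noise is taken to be bounded by $\sigma$, and $D$ bounds the norm of the parameter.}
\label{tab}
\end{table}

\section{Problem Formulation}

A learner observes $T$ independent copies of a pair $(z,y)$ and must estimate $\sw\in\R^d$.
\begin{model}\label{mdl}
\qquad $z=x+a,\qquad y=\inn{\sw,x}+\eps+b.$
\end{model}
The feature vector $x\in\R^d$, the noise $\eps\in\R$ and the corruption $(a,b)\in\R^{d+1}$ are independent. The joint law of $(a,b)$ is arbitrary, subject to $\mathbb P((a,b)\ne0)\le\alpha$, where $0<\alpha<1$. We write $\beta:=1-\alpha$. The case $a=0$ is the model of \citet{norman}. Their method, which minimizes a Huber loss over centered features, is biased once $a\neq0$.

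\begin{example}
Let $d=1$ and $\eps=b=0$. Let $x$ be uniform on $\{\pm\frac12\}$, and let $a$ take each of the values $\pm\frac12$ with probability $\alpha/2$ and be zero otherwise. Then $z$ is centered, and for $|w|,|\sw|\le D$ all residuals lie in the quadratic part of their loss. Its minimizer is $\E[zy]/\E[z^2]=\sw/(1+\alpha)$.
\end{example}

The next two assumptions are always in force.
\begin{assumption}[Boundedness]
$\sw\in\cW:=\{w:\|w\|\le D\}$, and $\|x\|\le1$ almost surely.
\end{assumption}
\begin{assumption}[Noise Profile]
$\E\eps=0$ and $(\E|\eps|^k)^{1/k}\le\sigma_k$ for all integers $k\ge1$, where $0<\sigma_1\le\sigma_2\le\dots\le\infty$ and $\sigma_1<\infty$.
\end{assumption}
The profile enters our rates through the partial sums of Carleman's series,
\[
\Lambda(s):=\sum_{k=1}^{\lceil s\rceil}\frac1{\sigma_k}.
\]
For bounded, sub-Gaussian and sub-exponential noise ($\sigma_k=\sigma,\ \sigma\sqrt k,\ \sigma k$), the quantity $1/\Lambda(\log T)$ has order $\sigma/\log T$, $\sigma/\sqrt{\log T}$ and $\sigma/\log\log T$ respectively. Since the terms are nonincreasing, $\Lambda(rs)\le\lceil r\rceil\Lambda(s)$ and $\Lambda(s)\le\lceil s\rceil/\sigma_1$.

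We study two alternative conditions on the features.
\begin{assumption}[Positive Definite Covariance]\label{as:pd}
The covariance $\Sigma$ of $x$ satisfies $\Sigma\succeq\rho I$, where $0<\rho\le1/d$.
\end{assumption}
\begin{assumption}[Bounded Marginal Densities]\label{as:den}
For every unit vector $v$, the variable $\inn{v,x}$ has a density bounded by $\kappa$.
\end{assumption}
An \emph{instance} consists of $\sw$ and the three laws. We denote by $\cE_T^{\rm cov}$ and $\cE_T^{\rm den}$ the minimax value of $(\E\|\bw-\sw\|^2)^{1/2}$ over the instances that satisfy Assumption~\ref{as:pd} and Assumption~\ref{as:den} respectively.

\paragraph{Notation:} The symbols $\lesssim,\gtrsim,\asymp,c,C$ involve only universal constants. ``For large $T$'' means for all $T\ge T_0$, where $T_0$ depends only on $d,D,\alpha$, the profile, and $\rho$ or $\kappa$. Our estimators take values in $\cW$. A failure probability of $1/T$ therefore adds at most $2D/\sqrt T$ to the error, which is negligible next to our rates. We write $\phi_V$ for the characteristic function of $V$, $\Pi_\cW$ for the projection onto $\cW$, and $S(t):=\sin(t/2)/(t/2)$.

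\section{Characteristic Functions for Robust Regression}\label{sec:cf}

For every $w$, the residual $y-\inn{w,z}$ is the sum of the independent terms $\eps$, $\inn{\sw-w,x}$ and $b-\inn{w,a}$. Hence
\begin{equation}\label{eq:fact}
\psi_w(t):=\E e^{it(y-\inn{w,z})}=\phi_\eps(t)\,\phi_x\big(t(\sw-w)\big)\,\phi_{b-\inn{w,a}}(t).
\end{equation}
Call a characteristic function \emph{sparse} if its law has mass at least $\beta$ at zero. Its modulus is then at least $1-2\alpha$. The last factor in \eqref{eq:fact} is sparse for every $w$.

To see why $\sw$ is identifiable, suppose that a second instance, marked by primes, produces the same data, and let $\Delta=w'-\sw$. Evaluating \eqref{eq:fact} at $\sw$ and at $w'$ gives sparse $A_0,A_0',A_1,A_1'$ with
\[
\phi_\eps A_0=\phi_{\eps'}\,\phi_{x'}(t\Delta)A_0',\qquad \phi_{\eps'}A_1'=\phi_\eps\,\phi_x(-t\Delta)A_1 .
\]
If $\phi_\eps\ne0$ almost everywhere, both unknown noise laws cancel, and
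\[
A_0A_1'=\phi_x(-t\Delta)\phi_{x'}(t\Delta)A_0'A_1 .
\]
The law on the left has an atom of mass at least $\beta^2$, and so $\inn{\Delta,x}$ must have one too. Thus $\Delta=0$ unless some hyperplane carries mass $\beta^2$.

To make this quantitative, we need $\phi_\eps$ to be not too small at most frequencies. The next lemma is a variant of the quantitative Denjoy--Carleman theorems of \citet{bang} and \citet{nsv}. We include a proof because we need constants that do not depend on the regularity of the profile.

\begin{lemma}\label{lem:remez}
Let $N\ge1$ be an integer, $0<\eta\le\frac12$ and $0<L\le\Lambda(N)/300$. Then the set $E=\{t\in[0,L]:|\phi_\eps(t)|\le\eta^{8N}\}$ has measure less than $\eta L$.
\end{lemma}
\begin{proof}
Let $f=\operatorname{Re}\phi_\eps$, so that $f(0)=1$ and $|f^{(n)}|\le\sigma_n^n$ whenever $\sigma_n<\infty$. For a closed interval $I$ and a closed set $F\subset I$ of positive measure, Lagrange interpolation at $n$ well-spaced points of $F$ gives \citep[estimate (4.1)]{nsv}
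\begin{equation}\label{eq:lag}
\sup_I|f|\le\Big(\frac{2e|I|}{|F|}\Big)^{n-1}\sup_F|f|+\frac{(\sigma_n|I|)^n}{n!}.
\end{equation}
Let $n_j=8^j$, and let $J$ be the largest index with $n_J\le N$ and $\sigma_{n_J}<\infty$. Put $h_j=n_j/(e^3\sigma_{n_j})$ for $0\le j\le J$. If $n=n_j$ and $|I|\le h_j$, the last term of \eqref{eq:lag} is at most $e^{-2n_j}$. Define $\ell_j=\min\{L,\frac12\sum_{i=j}^Jh_i\}$. Since $\Lambda(N)\le7e^3\sum_jh_j$, we have $\ell_0=L$.

Suppose that $|E|\ge\eta L$. We show by downward induction that $|f|\le e^{-n_j}$ on some interval $I_j\subset[0,L]$ of length $\ell_j$. For $j=0$ this contradicts $f(0)=1$.

Assume first that $\ell_j\le h_j$, as is the case for $j=J$. Cover $[0,L]$ by at most $2L/\ell_j$ subintervals of length $\ell_j$. One of them, $I_j$, has $|E\cap I_j|\ge\eta\ell_j/2$. By \eqref{eq:lag}, on $I_j$,
\[
|f|\le(4e/\eta)^{n_j}\eta^{8n_j}+e^{-2n_j}\le2e^{-2n_j}\le e^{-n_j}.
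\]
Assume next that $\ell_j>h_j$. Then $\ell_{j+1}\ge\ell_j-h_j/2>h_j/2$. Choose any $I_j\supset I_{j+1}$ of length $\ell_j$ inside $[0,L]$. Each of its points lies in an interval of length $h_j$, at least half of which belongs to $I_{j+1}$. By \eqref{eq:lag}, $|f|\le(4e)^{n_j}e^{-8n_j}+e^{-2n_j}\le e^{-n_j}$ on $I_j$.
\end{proof}

\paragraph{The Minimum Distance Estimator.} Given $\eta\le\frac18$, set
\[
N=\Big\lfloor\frac{\log T}{48\log(1/\eta)}\Big\rfloor,\qquad L=\frac{\Lambda(N)}{300},\qquad \Av(f)=\frac1L\int_0^Lf(t)\,dt .
\]
Let $\cN$ be a minimal $\frac1{LT}$-net of the ball of radius $3D/\alpha$, and let $\tilde\psi_w$ be the empirical version of $\psi_w$. An instance \emph{fits} if its functions $\psi_w$ satisfy $\Av|\tilde\psi_w-\psi_w|<T^{-1/3}$ for all $w\in\cN$. The estimator returns the parameter of a fitting instance from the class under consideration, or $0$ if there is none.\footnote{Each instance fits on an open set of data. A countable list of instances therefore suffices, and choosing the first that fits is measurable.}

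Call $t$ \emph{good} if $|\phi_\eps(t)|>T^{-1/6}$. Since $\eta^{8N}\ge T^{-1/6}$, Lemma~\ref{lem:remez} shows that good frequencies fill at least a $1-\eta$ fraction of $[0,L']$, for every $L'\le L$. We mark the selected instance by primes and write
\[
\Delta=w'-\sw,\qquad f_k(t)=|\phi_x(kt\Delta)|,\qquad f_k'(t)=|\phi_{x'}(kt\Delta)| .
\]

\begin{lemma}\label{lem:fit}
For large $T$, the following holds with probability at least $1-1/T$. For every integer $|k|\le1/\alpha$ there are sparse $A_k,A_k'$ such that
\[
\xi_k(t):=\big|\phi_\eps(t)\phi_x(-kt\Delta)A_k(t)-\phi_{\eps'}(t)\phi_{x'}((1-k)t\Delta)A_k'(t)\big|
\]
satisfies $\Av(\xi_k)\le3T^{-1/3}$. Moreover, at every good frequency,
\begin{equation}\label{eq:key}
|A_0A_1'|\le f_1f_1'+T^{1/6}(\xi_0+\xi_1).
\end{equation}
\end{lemma}
\begin{proof}
For the true instance and a fixed $w$, the variable $\Av|\tilde\psi_w-\psi_w|$ has mean at most $T^{-1/2}$. Changing one sample changes it by at most $2/T$. Since $\log|\cN|=O(d\log T)$, McDiarmid's inequality and a union bound show that the true instance fits with probability at least $1-1/T$. In that case $\Av|\psi_w-\psi_w'|\le2T^{-1/3}$ on $\cN$.

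Apply \eqref{eq:fact} to both instances at a point $w\in\cN$ within $\frac1{LT}$ of $\sw+k\Delta$. The functions $\phi_x$ and $\phi_{x'}$ are $1$-Lipschitz, so replacing $w$ by $\sw+k\Delta$ in these two factors costs at most $2/T$. This bounds $\Av(\xi_k)$.

Finally, $|\phi_\eps A_0|\le|\phi_{\eps'}|f_1'+\xi_0$ and $|\phi_{\eps'}A_1'|\le|\phi_\eps|f_1+\xi_1$. Multiply the first inequality by $|A_1'|$, substitute the second, and divide by $|\phi_\eps|$.
\end{proof}

\section{The Positive Definite Covariance Case}

In this section we work under Assumption~\ref{as:pd}. With clean features, this assumption allows every $\alpha<1$. With corrupted features, a breakdown point appears near
\[
\alpha^*(\rho):=\frac{1-\sqrt{1-\rho}}2,\qquad\text{the smaller root of}\quad 4\alpha(1-\alpha)=\rho .
\]

\subsection{Impossibility Above the Threshold}

\begin{theorem}\label{thm:imp}
Let $s^2=1-(d-1)\rho$. If $\alpha>\alpha^*(\rho/s^2)$, then two instances with different parameters produce the same law of $(z,y)$.
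\end{theorem}
\begin{proof}
Let $q=\alpha^*(\rho/s^2)$, $p=\min\{\alpha-q,Ds/\sigma_1\}$ and $\Delta=p\sigma_1/s$. Take independent $u,u'\sim2s\Ber(q)$ and $v\sim\sigma_1\Ber(p)$. In the first coordinate, define
\begin{align*}
\text{Instance I:}&\quad \sw=0,&&x=u-s,&&\eps=v-p\sigma_1,&&(a,b)=(u',\Delta u'),\\
\text{Instance II:}&\quad \sw=\Delta,&&x=u'-s,&&\eps=0,&&(a,b)=(u,v).
\end{align*}
Both yield $(z,y)=(u+u'-s,\ \Delta u'+v-p\sigma_1)$, and both corrupt with probability at most $q+p\le\alpha$. Let the other coordinates be independent, uniform on $\{\pm\sqrt\rho\}$ and uncorrupted, with zero coefficients. Then $\|x\|=1$ and $\Sigma=\rho I$.
\end{proof}

\subsection{Consistency Below the Threshold}

\begin{theorem}\label{thm:thr}
Let $\alpha<\alpha^*(\rho)$ and $\gamma=1-4\alpha(1-\alpha)/\rho$. For large $T$,
\[
\cE_T^{\rm cov}\lesssim\frac{\log(e/\gamma)}{\Lambda(\log T)} .
\]
\end{theorem}
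\begin{proof}
Use the minimum distance estimator with $\eta=\gamma/8$. It suffices to show that $\|\Delta\|\le\pi/(2L)$ on the event of Lemma~\ref{lem:fit}. Suppose not, so that $t_0:=\pi/(2\|\Delta\|)$ lies in $[\pi/(4D),L]$.

Let $\tilde x$ be an independent copy of $x$. Since $\cos u\le1-2u^2/\pi^2$ on $[-\pi,\pi]$, for $0\le t\le t_0$ we have
\[
f_1(t)^2=\E\cos\big(t\inn{\Delta,x-\tilde x}\big)\le1-\rho\,t^2/t_0^2 ,
\]
and the same bound holds for $f_1'$. On the other hand, $|A_0A_1'|\ge(1-2\alpha)^2=1-(1-\gamma)\rho$. Hence $|A_0A_1'|-f_1f_1'\ge\gamma\rho/2$ on $[(1-\gamma/4)t_0,t_0]$. The good frequencies in this interval have measure at least $\gamma t_0/8$. Integrating \eqref{eq:key} over them gives $\gamma^2\rho t_0/16\le6LT^{-1/6}$. This fails for large $T$, because $L=O(\log T)$.
\end{proof}

\subsection{An Efficient Algorithm with the Optimal Rate}

Algorithm~\ref{alg} performs minibatch gradient ascent on $w\mapsto\log|\psi_w(t)|$. This is the functional least squares criterion of \citet{chambers}. By \eqref{eq:fact}, the noise adds only a constant to it, and we will see that the corruptions bias the iterates by $O(\alpha/(\rho t))$. High frequencies are therefore preferable. But we control the gradient only within distance of order $1/t$ from $\sw$, so we raise the frequency by doubling, as is customary in phase estimation.

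\begin{algorithm}[t]
\caption{Frequency Doubling SGD}\label{alg}
\begin{algorithmic}
\State {\bfseries Input:} $D>0$, $T\in\mathbb N$
\State $w:=0$, \ $L:=1/(4DT)$, \ $n:=\lfloor\sqrt T\rfloor$, \ $M:=\lceil T^{1/4}\rceil$
\For{$n$ rounds}
\State Draw $t$ uniformly from $[L/2,L]$, and draw $n$ fresh samples $(z_j,y_j)$
\State $\bar z_j:=z_j/\max\{1,\|z_j\|\}$, \quad $r_j:=\exp\big(it(y_j-\inn{w,\bar z_j})\big)$
\State $v:=\frac1n\sum_jr_j$, \quad $V:=\frac1n\sum_jr_j\bar z_j$
\If{$|v|\ge T^{-1/8}$}
\State $w:=\Pi_\cW\big(w+\frac1{2t}\operatorname{Im}(V/v)\big)$
\State After every $M$-th such update, set $L:=2L$
\EndIf
\EndFor
\State {\bfseries Return:} $\bw:=w$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:alg}
Let $\alpha\le\rho/400$. Algorithm~\ref{alg} uses $O(dT)$ arithmetic operations, and for large $T$, with probability at least $1-1/T$,
\[
\|\bw-\sw\|\lesssim\frac{\alpha}{\rho\,\Lambda(\log T)} .
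\]
\end{theorem}
\begin{proof}
The quantities $v$ and $V$ are averages of $n$ conditionally independent terms of norm at most $1$. By McDiarmid's inequality, with probability at least $1-1/(2T)$ they are within $T^{-1/5}$ of their conditional means in all rounds. We work on this event.

\emph{One update.} Write $\Delta=\sw-w$ and $q=L\|\Delta\|$, and assume $q\le\frac14$. Let $v_0=\E e^{it\inn{\Delta,x}}$ and $V_0=\E xe^{it\inn{\Delta,x}}$, so that $|v_0|\ge\cos\frac14>0.96$. With $u=x-\tilde x$, symmetrization gives
\[
\operatorname{Im}\frac{V_0}{v_0}=\frac{\E[u\sin(t\inn{\Delta,u})]}{2|v_0|^2}=tH\Delta,\qquad
H:=\frac1{2|v_0|^2}\E\Big[uu^\top\frac{\sin(t\inn{\Delta,u})}{t\inn{\Delta,u}}\Big].
\]
As $|t\inn{\Delta,u}|\le\frac12$, we have $0.95\,\Sigma\preceq H\preceq1.1\,\Sigma$. Since $\Sigma\preceq I$, it follows that $\|I-H/2\|\le1-\rho/3$.

The noise is independent of $(x,a,b)$, and $\bar z=x$ on uncorrupted samples. Therefore
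\begin{equation}\label{eq:mean}
|\E v-\phi_\eps(t)v_0|\le2\alpha|\phi_\eps(t)|,\qquad\|\E V-\phi_\eps(t)V_0\|\le2\alpha|\phi_\eps(t)| .
\end{equation}
If an update occurs, then $|\phi_\eps(t)|\ge|\E v|\ge T^{-1/8}/2$. Thus $v/\phi_\eps(t)$ and $V/\phi_\eps(t)$ are within $2\alpha+2T^{-3/40}\le3\alpha$ of $v_0$ and $V_0$. This gives $\|V/v-V_0/v_0\|\le7\alpha$. The projection is nonexpansive and $2t\ge L$, so the new value of $q$ satisfies
\[
q_{\rm new}\le(1-\rho/3)\,q+7\alpha .
\]

\emph{The invariant.} Let $q_*=21\alpha/\rho$, so that $4q_*\le\frac14$. Initially $q\le1/(4T)\le4q_*$. Updates preserve the bound $q\le4q_*$, and $M$ consecutive updates give $q\le q_*+3q_*e^{-\rho M/3}\le2q_*$. Hence the bound also survives each doubling, and throughout the run
\begin{equation}\label{eq:inv}
\|w-\sw\|\le\frac{84\,\alpha}{\rho L}.
\end{equation}

\emph{Progress.} Let $N=\lfloor\frac1{100}\log T\rfloor$ and $L^*=\Lambda(N)/300$. Suppose that $L\le L^*$ in some round. By Lemma~\ref{lem:remez} with $\eta=\frac14$, with conditional probability at least $\frac12$ we have $|\phi_\eps(t)|>4^{-8N}\ge2T^{-1/8}$. By \eqref{eq:mean}, such a frequency triggers an update. Azuma's inequality now shows that, except with probability $e^{-n/8}$, either $L$ exceeds $L^*$ or at least $n/4$ updates occur. In the second case there are at least $T^{1/4}/5$ doublings, so again $L>L^*$. The claim follows from \eqref{eq:inv}.
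\end{proof}

\begin{theorem}\label{thm:lowcov}
Let $\rho\le1/(32d)$. For every $\alpha$ and large $T$,
\[
\cE_T^{\rm cov}\gtrsim\min\Big\{D,\frac{\alpha}{\rho\,\Lambda(\log T)}\Big\}.
\]
\end{theorem}
The proof is in Appendix~\ref{app:low}. For such $\rho$, Theorems~\ref{thm:thr}--\ref{thm:lowcov} determine the minimax error for all $\alpha<\alpha^*(\rho)$, up to the factor $\log(e/\gamma)$. We do not know whether this factor is needed near the threshold.

\section{The Bounded Density Case}

The obstruction in Theorem~\ref{thm:imp} is a hyperplane that carries most of the features. Assumption~\ref{as:den} excludes it, and then any fraction of corruptions can be tolerated. This assumption forces a variance of at least $1/(12\kappa^2)$ in each direction, so $\kappa\ge\sqrt{d/12}$. The condition on $\kappa$ below thus loses only a constant, and it is used only for the lower bounds.

\begin{theorem}\label{thm:main}
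Let $0<\alpha<1$ and $\kappa\ge3\sqrt d$. If $\Lambda(\infty)=\infty$, then for large $T$,
\[
\cE_T^{\rm den}\asymp\frac{\kappa\,\alpha}{(1-\alpha)^2\,\Lambda\big(\log T\big/\log\frac e{1-\alpha}\big)} .
\]
If $\Lambda(\infty)<\infty$, then $\cE_T^{\rm den}\gtrsim\min\{D,\kappa\alpha/\Lambda(\infty)\}$ for large $T$.
\end{theorem}

\begin{proof}[Proof of the upper bound]
Use the minimum distance estimator with $\eta=\beta^2/8$, so that $L\gtrsim\Lambda(\log T/\log(e/\beta))$. We work on the event of Lemma~\ref{lem:fit} and assume $\Delta\ne0$. By Plancherel's theorem and Assumption~\ref{as:den}, for $k\ge1$,
\begin{equation}\label{eq:planch}
\Av(f_k^2),\ \Av\big((f_k')^2\big)\le\frac{\pi\kappa}{kL\|\Delta\|}.
\end{equation}
We also use Fej\'er's identity, valid for every real random variable $V$:
\begin{equation}\label{eq:fejer}
2\Av\big((1-t/L)\operatorname{Re}\phi_V(t)\big)=\E\,S(LV)^2\ge\mathbb P(V=0).
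\end{equation}

\emph{Any $\alpha$.} By \eqref{eq:fejer}, $\Av|A_0A_1'|\ge\beta^2/2$. Apply \eqref{eq:key} at the good frequencies, and the bound $|A_0A_1'|\le1$ elsewhere. Together with Cauchy--Schwarz and \eqref{eq:planch}, this gives
\[
\frac{\beta^2}2\le\frac{\beta^2}8+\frac{\pi\kappa}{L\|\Delta\|}+6T^{-1/6}.
\]
Hence $\|\Delta\|\le4\pi\kappa/(\beta^2L)$ for large $T$. This proves the bound when $\alpha>1/16$.

\emph{Small $\alpha$.} Let $\alpha\le1/16$ and $J=\lfloor1/(16\alpha)\rfloor$. The idea is that $w\mapsto|\psi_w(t)|$ is nearly symmetric about both $\sw$ and $w'$, and therefore nearly periodic. For $2\le k\le2J$, the definitions of $\xi_k$ and $\xi_{2-k}$ give
\[
|\phi_\eps|f_k\ge(1-2\alpha)|\phi_{\eps'}|f'_{k-1}-\xi_k,\qquad
|\phi_{\eps'}|f'_{k-1}\ge(1-2\alpha)|\phi_\eps|f_{k-2}-\xi_{2-k}.
\]
At good frequencies, it follows that $f_k\ge f_{k-2}-4\alpha-T^{1/6}(\xi_k+\xi_{2-k})$. Summing over $k=2,4,\dots,2J$ and using $f_0=1$, we obtain
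\[
\Av(f_{2J})\ge\tfrac78\cdot\tfrac34-6JT^{-1/6}\ge\tfrac12 .
\]
By \eqref{eq:planch}, $\|\Delta\|\le2\pi\kappa/(JL)\le64\pi\kappa\alpha/L$.
\end{proof}

\paragraph{Idea of the lower bounds.} If the total label perturbation has no frequencies above $L$, then sparse corruptions of the features can hide a slope of order $\kappa\alpha/L$. The noise alone achieves $L\approx\Lambda(\log T)$, up to an undetectable error. A label corruption spread over $m\approx1/\beta$ lattice points lowers $L$ by a factor $m$.

To gain $m^2$, we use a fine lattice and a coarse lattice, each with about $m$ points. In one instance the fine lattice belongs to the noise and the coarse one to the adversary. In the other instance the roles are exchanged. Each adversary thus pays for only one lattice. Bounded noise cannot be exactly band-limited, and the exchange lets us cancel the leftover frequencies of each lattice by a small additional corruption. The full proof is in Appendix~\ref{app:low}.

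\section{Extensions}

\subsection{A Known Noise Distribution}

Let $\cE_T^{\rm known}$ be defined like $\cE_T^{\rm den}$, except that the learner is told the law of $\eps$.
\begin{theorem}\label{thm:known}
If $\kappa\ge3\sqrt d$ and $\Lambda(\infty)=\infty$, then $\cE_T^{\rm known}\asymp(1-\alpha)\,\cE_T^{\rm den}$ for large $T$.
\end{theorem}
\begin{proof}[Proof of the upper bound]
Restrict the estimator of Theorem~\ref{thm:main} to instances with $\phi_{\eps'}=\phi_\eps$. The bound for $\alpha\le1/16$ is unchanged. At good frequencies we now have $|A_0-\phi_{x'}(t\Delta)A_0'|\le T^{1/6}\xi_0$. The product $\phi_{x'}(t\Delta)A_0'$ is the characteristic function of a variable with density at most $\kappa/\|\Delta\|$, and $\int S(Lu)^2du=2\pi/L$. Applying \eqref{eq:fejer} to both functions gives
\[
\beta\le\frac{2\pi\kappa}{L\|\Delta\|}+4\eta+6T^{-1/6}.
\]
Since $4\eta\le\beta/2$, we get $\|\Delta\|\le8\pi\kappa/(\beta L)$.
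\end{proof}
The lower bound is proved in Appendix~\ref{app:low}.

\subsection{Stronger Adversaries and Easier Noise}

The proof of Theorem~\ref{thm:alg} uses only that $\eps$ is independent of $(x,a,b)$. The theorem therefore holds also when the adversary sees $x$, as long as it does not see the noise.

The logarithmic rate is a worst case over noise laws, and Algorithm~\ref{alg} improves on it automatically when possible. Inequality \eqref{eq:inv} holds for any noise, and $L$ keeps doubling as long as $|\phi_\eps|\ge2T^{-1/8}$ on half of $[L/2,L]$. For noise uniform on $[-\sigma,\sigma]$ this lasts until $L\gtrsim T^{1/8}/\sigma$, and the error is $O(\sigma\alpha/(\rho T^{1/8}))$.

\section{Conclusion}

Consistent linear regression against an oblivious adversary does not require clean features. It remains possible when the noise is independent and satisfies Carleman's condition, provided that the features are sufficiently spread relative to $\alpha$. Clean features do matter for the rate, which drops from polynomial to logarithmic in the worst case. The main question left open is whether the rate of Theorem~\ref{thm:main} can be attained in time polynomial in the dimension.

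\begin{thebibliography}{99}
\bibitem[Bakshi and Prasad(2021)]{bakshi} A.~Bakshi and A.~Prasad. Robust linear regression: optimal rates in polynomial time. \emph{STOC}, 2021.
\bibitem[Bang(1953)]{bang} T.~Bang. The theory of metric spaces applied to infinitely differentiable functions. \emph{Math. Scand.}, 1, 1953.
\bibitem[Cai and Jin(2010)]{cai} T.~T.~Cai and J.~Jin. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.}, 38, 2010.
\bibitem[Chambers and Heathcote(1981)]{chambers} R.~L.~Chambers and C.~R.~Heathcote. On the estimation of slope and the identification of outliers in linear regression. \emph{Biometrika}, 68, 1981.
\bibitem[Diakonikolas et~al.(2023)]{dkpt} I.~Diakonikolas, S.~Karmalkar, J.~Park, and C.~Tzamos. Distribution-independent regression for generalized linear models with oblivious corruptions. arXiv:2309.11657, 2023.
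\bibitem[Diakonikolas et~al.(2026a)]{dgkpx} I.~Diakonikolas, C.~Gao, D.~M.~Kane, A.~Pensia, and D.~Xie. Robust regression with adaptive contamination in response: optimal rates and computational barriers. arXiv:2604.04228, 2026.
\bibitem[Diakonikolas et~al.(2026b)]{dikl} I.~Diakonikolas, G.~Iakovidis, D.~M.~Kane, and S.~Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
\bibitem[d'Orsi et~al.(2021)]{dorsi} T.~d'Orsi, G.~Novikov, and D.~Steurer. Consistent regression when oblivious outliers overwhelm. \emph{ICML}, 2021.
\bibitem[Gassiat et~al.(2022)]{gassiat} E.~Gassiat, S.~Le~Corff, and L.~Leh\'ericy. Deconvolution with unknown noise distribution is possible for multivariate signals. \emph{Ann. Statist.}, 50, 2022.
\bibitem[Ingham(1934)]{ingham} A.~E.~Ingham. A note on Fourier transforms. \emph{J. London Math. Soc.}, 9, 1934.
\bibitem[Klivans et~al.(2018)]{kkm} A.~Klivans, P.~K.~Kothari, and R.~Meka. Efficient algorithms for outlier-robust regression. \emph{COLT}, 2018.
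\bibitem[Kotekal and Gao(2024)]{kotekal} S.~Kotekal and C.~Gao. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350, 2024.
\bibitem[Nazarov et~al.(2004)]{nsv} F.~Nazarov, M.~Sodin, and A.~Volberg. Lower bounds for quasianalytic functions, I. How to control smooth functions. \emph{Math. Scand.}, 95, 2004. arXiv:math/0208233.
\bibitem[Norman et~al.(2022)]{norman} T.~Norman, N.~Weinberger, and K.~Y.~Levy. Robust linear regression for general feature distribution. arXiv:2202.02080, 2022.
\bibitem[Pesme and Flammarion(2020)]{pesme} S.~Pesme and N.~Flammarion. Online robust regression via SGD on the $\ell_1$ loss. \emph{NeurIPS}, 2020.
\bibitem[Reiers{\o}l(1950)]{reiersol} O.~Reiers{\o}l. Identifiability of a linear relation between variables which are subject to error. \emph{Econometrica}, 18, 1950.
\bibitem[Rudelson and Vershynin(2015)]{rv} M.~Rudelson and R.~Vershynin. Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}, 2015.
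\bibitem[Suggala et~al.(2019)]{suggala} A.~S.~Suggala, K.~Bhatia, P.~Ravikumar, and P.~Jain. Adaptive hard thresholding for near-optimal consistent robust regression. \emph{COLT}, 2019.
\end{thebibliography}

\appendix
\section{Tools for the Lower Bounds}

For a real signed measure $G$ we write $\hat G(t)=\int e^{itu}\,dG(u)$, $\|G\|$ for its total variation norm, and $G^\pm$ for its positive and negative parts. On $\R^2$, the frequency $s$ is dual to the feature and $t$ is dual to the label. Fix a smooth even $\chi:\R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\mathcal D_L$ be the signed measure on the label axis with transform $it\chi(t/L)$. It has total mass zero, and $\|\mathcal D_L\|=C_0L$ for a universal $C_0$.

\subsection{A Hard Noise Distribution}

We reweight a B-spline by a polynomial analogue of the product of \citet{ingham}.

\begin{lemma}\label{lem:noise}
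There is a universal $C_1\ge1$ such that for each integer $K\ge2$ there is a symmetric law $\nu_K$ with the following properties.
\begin{enumerate}
\item[(i)] Its $L_k$ norm is at most $C_1\Lambda(K)\sigma_k$ for every $k\ge1$.
\item[(ii)] Let $r$ be smooth with $|r|+|r'|\le M(1+|t|)$, and supported where $C_1|S|\le\eta\le1$. Then $r\hat\nu_K$ is the transform of a function of $L_1$ norm at most $CM\eta^{K-2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\Lambda=\Lambda(K)$ and $n=8K$. For odd $l\ge1$, let $q_l(u)=\sin(l\arcsin u)/(lu)$. The numerator is, up to sign, the $l$-th Chebyshev polynomial. So $q_l$ is an even polynomial of degree $l-1$ whose coefficients have absolute sum at most $3^{l-1}$. Also $q_l(0)=1$, and $|q_l(u)|\le\min\{1,1/(l|u|)\}$ on $[-1,1]$.

Let $l_0$ be the least odd integer $\ge K$. For $1\le j\le K$, let $l_j$ be the least odd integer $\ge K/(\sigma_j\Lambda)$. The polynomial $q(u)=\prod_{j=0}^Kq_{l_j}(u/n)$ has degree at most $3K$, and $|q|\le1$ on $[-n,n]$. Let $p_n$ be the density of a sum of $n$ independent uniform variables on $[-\frac12,\frac12]$; its transform is $S^n$. Let $\nu_K$ have density $q^2p_n/Z$, where $Z=\int q^2p_n$.

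On $[-1,1]$, Bernstein's inequality gives $|q'|\le3K/\sqrt{n^2-1}\le\frac12$, so $q\ge\frac12$ there. Moreover,
\[
\int_{-1}^1p_n\ge\int_{-1/2}^{1/2}p_{n-1}=p_n(0)=\max p_n\ge\frac1n .
\]
Hence $Z\ge p_n(0)/4\ge1/(4n)$, and the density of $\nu_K$ is at most $4q^2$.

(i) For $k\le K$, use the factors with indices $1,\dots,k$ once and the factor with index $0$ twice:
\[
\int|u|^k\,d\nu_K\le4(8\sigma_k\Lambda)^k\int\min\{1,64/u^2\}\,du=128\,(8\sigma_k\Lambda)^k .
\]
For $k>K$, note that $|u|\le4K\le4\sigma_k\Lambda$ on the support.

(ii) Write $q^2=\sum_{j\le6K}c_j(u/n)^j$, where $\sum|c_j|\le3^{6K}$. Then $\hat\nu_K=Z^{-1}\sum_jc_j(in)^{-j}(S^n)^{(j)}$. All derivatives of $S$ are bounded by $1$, so the product rule gives $|(S^n)^{(j)}|\le n^j|S|^{n-j}$. Therefore
\[
|\hat\nu_K|+|\hat\nu_K'|\le4n(n+1)3^{6K}|S|^{2K-1}\le(C_1|S|)^K .
\]
It follows that $r\hat\nu_K$ and its derivative are bounded by $M\eta^{K-2}C_1^2(1+|t|)S(t)^2$, which is square integrable. We conclude by the inequality $\|f\|_1\le\|\hat f\|_2+\|\hat f'\|_2$, which follows from Cauchy--Schwarz and Plancherel's theorem.
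\end{proof}

\subsection{Hiding a Slope on a Frequency Band}

Say that a real variable $x$ has \emph{cost} $\lambda$ if for all $\Delta,L>0$ there are laws $B,B'$ on $\R^2$, each with mass at least $1-\lambda\Delta L$ at the origin, such that
\begin{equation}\label{eq:hide}
\Gamma(s,t):=\phi_x(s)\hat B(s,t)-\phi_x(s+\Delta t)\hat B'(s,t)=0\qquad\text{for all }s\in\R,\ |t|\le L .
\end{equation}
Here $\phi_x(s+\Delta t)$ is the characteristic function of $(x,\Delta x)$. So $\Gamma$ compares two noiseless instances, with slopes $0$ and $\Delta$. It is the transform of a measure of norm at most $2$.

\begin{lemma}\label{lem:hide}
(i) For $q\le\frac14$, the variable $\frac12\Ber(q)$ has cost $2C_0q$.

(ii) If $V$ is exponential with mean $h$, then $x=V\bmod h$ has cost $2C_0h$.
\end{lemma}
\begin{proof}
Suppose that a characteristic function $\phi$ has no real zeros, and that $(1/\phi)'=i\hat\omega$ for a finite signed measure $\omega$. We claim that its law has cost $C_0\|\omega\|$. Write $\phi_0=\phi(s)$ and $\phi_1=\phi(s+\Delta t)$. Let $W$ be the signed measure with transform $\int_0^1\hat\omega(s+\tau\Delta t)\,d\tau$, so that $\|W\|\le\|\omega\|$. Put $G=\Delta\cdot W*\mathcal D_L$. For $|t|\le L$ we have $\hat G=1/\phi_1-1/\phi_0$, that is,
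\[
\phi_0\big(1+\phi_1\widehat{G^-}\big)=\phi_1\big(1+\phi_0\widehat{G^+}\big).
\]
Since $G$ has total mass zero, both brackets are transforms of positive measures of mass $1+\|G\|/2$. Each has mass at least $1$ at the origin, and $\|G\|\le C_0\|\omega\|\Delta L$. Normalizing them proves the claim.

(i) Expanding $1/(1-q+qe^{is/2})$ in a geometric series gives $\|\omega\|=q/(2(1-2q)^2)\le2q$.

(ii) The variable $g=V-x$ is geometric on $h\{0,1,\dots\}$ and independent of $x$. We have $1/\phi_V=1-ihs$ and $1/\phi_g=(e-e^{ihs})/(e-1)$. By the claim, both $V$ and $g$ have cost $C_0h$. Let $(B_V,B_V')$ and $(B_g,B_g')$ be the corresponding laws. Multiply the two identities \eqref{eq:hide} crosswise, use $\phi_V=\phi_x\phi_g$, and cancel $\phi_g(s)\phi_g(s+\Delta t)\neq0$. This yields \eqref{eq:hide} for $x$, with $B=B_V*B_g'$ and $B'=B_V'*B_g$.
\end{proof}

\section{Proofs of the Lower Bounds}\label{app:low}

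\paragraph{Features.} Only the first coordinate will matter. The others are independent and uncorrupted, and have zero coefficients.

For Assumption~\ref{as:pd}, let the first coordinate be $\frac12\Ber(8\rho)$, and let the others be uniform on $\{\pm\sqrt\rho\}$. When $\rho\le1/(32d)$, this gives $\|x\|\le1$ and $\Sigma\succeq\rho I$. The first coordinate has cost $\lambda\asymp\rho$.

For Assumption~\ref{as:den}, let every coordinate have the law of $V\bmod h$ with $h=3/\kappa$. Its density is at most $\kappa/\sqrt2$, and $\|x\|\le1$ when $\kappa\ge3\sqrt d$. A linear combination, with a unit coefficient vector, of independent variables whose densities are at most $\kappa/\sqrt2$ has density at most $\kappa$ \citep[Theorem~1.2]{rv}. The first coordinate has cost $\lambda\asymp1/\kappa$.

\paragraph{Reduction.} We will construct two instances with slopes $0$ and $\Delta$, whose noises are symmetric with $L_k$ norms at most $2C_1\Lambda(K)\sigma_k$. Their laws of $(z,y)$ will be $o(1/T)$ apart in total variation. Multiplying the labels by $\min\{1/(2C_1\Lambda(K)),D/\Delta\}$ makes both instances admissible. Le Cam's two-point method then shows that, for large $T$, the minimax error is at least
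\begin{equation}\label{eq:lecam}
c\min\{D,\Delta/\Lambda(K)\}.
\end{equation}

\subsection{A Bound for Every Fraction of Corruptions}\label{app:all}

Let $K=\lceil2\log T\rceil$, $L_0=2eC_1$ and $\Delta=\alpha/(2\lambda L_0)$. Use the noise $\nu_K$ in both instances, and the corruptions $B,B'$ of \eqref{eq:hide} with $L=2L_0$. Each has mass at least $1-\alpha$ at the origin.

The difference of the two laws has transform $\hat\nu_K\Gamma=r\hat\nu_K\Gamma$, where $r(t)=1-\chi(t/L_0)$. On the support of $r$ we have $C_1|S|\le1/e$. By Lemma~\ref{lem:noise}, the two laws are $O(T^{-2})$ apart. So \eqref{eq:lecam} gives the bound $c\min\{D,\alpha/(\lambda\Lambda(\log T))\}$.

This proves Theorem~\ref{thm:lowcov} and the second part of Theorem~\ref{thm:main}. It also proves the remaining lower bounds of Theorems~\ref{thm:main} and~\ref{thm:known} when $\beta\ge\beta_0$, for any universal $\beta_0>0$.

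\subsection{Few Clean Samples}

Now let $\beta<\beta_0$ and $\Lambda(\infty)=\infty$. Put
\[
m=\Big\lfloor\frac1{4\pi(C_0+2)\beta}\Big\rfloor,\qquad K=\Big\lceil\frac{4\log T}{\log m}\Big\rceil .
\]
Choose $\beta_0$ so small that $m\ge4C_1^2$ and $\log m\ge\frac12\log(e/\beta)$. Then $\Lambda(K)\lesssim\Lambda(\log T/\log(e/\beta))$, and $\Lambda(K)\to\infty$ with $T$. On the set
\[
\Omega=\{|t|\ge m\}\cup\bigcup_{j\in\Z\setminus\{0\}}\{|t-2\pi j|\le2/m\}
\]
we have $C_1|S|\le2C_1/m\le m^{-1/2}$. Lemma~\ref{lem:noise} therefore implies the following.
\begin{quote}
$(\ast)$ Let $r$ be a smooth function that does not depend on $T$, is supported in $\Omega$, and has $|r|+|r'|=O(1+|t|)$. Then $r\hat\nu_K$ is the transform of a measure of norm $O(T^{-2})$.
\end{quote}
Let $U$ be the Fej\'er law on $\Z$, with $\hat U(t)=\sum_j(1-m|t-2\pi j|)_+$. It is symmetric and has mass $1/(2\pi m)$ at zero. The smooth periodic function $P(t)=\sum_j\chi(m(t-2\pi j))$ equals $1$ on the support of $\hat U$.

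\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:known}]
Take $B,B'$ from \eqref{eq:hide} with $L=1/m$ and $\Delta=m/(2\lambda)$. Use the noise $\nu_K$ in both instances, and the corruptions $B*U$ and $B'*U$, with $U$ on the label axis. Each has mass at least $1/(4\pi m)\ge\beta$ at the origin. The difference of the two laws has transform $\hat\nu_K\hat U\Gamma=r\hat\nu_K\hat U\Gamma$, where $r(t)=P(t)-\chi(mt)$. This $r$ satisfies $(\ast)$, and \eqref{eq:lecam} applies with $\Delta\asymp\kappa/\beta$.
\end{proof}

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
\emph{Step 1: splitting a derivative.} Let $\theta=m^2$. Define finite signed measures on the label axis, each of total mass zero, by
\[
\hat G_0=i\theta t\,\chi(m^2t),\qquad
\hat G_1=i\theta t\,\chi(t/m)\big(1-P(t)\big),\qquad
\hat G_2=i\theta t\,\chi(t/m)P(t)\big(1-P(mt)\big).
\]
Then $\|G_0\|=C_0$. The bumps of $P(mt)$ are centered at the points $2\pi l/m$ and have radius $2/m^2$. On such a bump, $P(t)$ equals $1$ if $m$ divides $l$, and equals $0$ otherwise. Hence $P(t)P(mt)=\sum_j\chi(m^2(t-2\pi j))$. It follows that
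\[
r(t):=i\theta t-\hat G_0(t)-\hat G_1(t)-\hat G_2(t)
\]
is supported in $\Omega$, so $(\ast)$ applies to it.

\emph{Step 2: two lattices.} Let $U_1$ be $U$ conditioned on $[-R,R]$, and let $U_2$ be the dilation of $U_1$ by the factor $m$. Both are symmetric, with mass at least $1/(2\pi m)$ at zero. We have $\hat U(t)\hat G_1(t)=0$ and $\hat U(mt)\hat G_2(t)=0$, and $\|U_1-U\|\to0$ as $R\to\infty$. So we can fix $R$, depending only on $m$, such that the positive measure
\[
H:=2\pi m\big(|U_1*G_1|+|U_2*G_2|\big)
\]
has mass at most $1$. Since $U_j*H\ge H/(2\pi m)\ge|U_j*G_j|$ for $j=1,2$, the measures
\[
F=U_2*(G_0^++H+G_2),\qquad F'=U_1*(G_0^-+H-G_1)
\]
are positive. They have the same mass $f\le C_0+1$, and
\begin{equation}\label{eq:FF}
\hat U_1\hat F-\hat U_2\hat F'=\hat U_1\hat U_2\,(i\theta t-r).
\end{equation}

\emph{Step 3: the instances.} Recall that $V=x+g$, and let $\Delta=\theta/h$. Put $e_0=\phi_V(s)$ and $e_1=\phi_V(s+\Delta t)$. Since $1/\phi_V(s)=1-ihs$, we have $e_1-e_0=i\theta t\,e_0e_1$. Define:
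\begin{center}
\begin{tabular}{cccc}
 & slope & noise & characteristic function of $(a,b)$\\ \hline
I & $0$ & $\nu_K*U_1$ & $\phi_g(s)\,(\hat U_2+e_1\hat F)/(1+f)$\rule{0pt}{2.8ex}\\
II & $\Delta$ & $\nu_K*U_2$ & $\phi_g(s+\Delta t)\,(\hat U_1+e_0\hat F')/(1+f)$
\end{tabular}
\end{center}
Both corruptions are probability laws. As $\mathbb P(g=0)>\frac12$, each has mass at least $1/(4\pi m(C_0+2))\ge\beta$ at the origin. The noises have $L_k$ norms at most $C_1\Lambda(K)\sigma_k+mR$. For large $T$ this is at most $2C_1\Lambda(K)\sigma_k$ for all $k$, because $\Lambda(K)\to\infty$.

By \eqref{eq:FF}, the difference of the two characteristic functions of $(z,y)$, multiplied by $1+f$, equals
\begin{align*}
\hat\nu_K\Big[e_0\hat U_1(\hat U_2+e_1\hat F)-e_1\hat U_2(\hat U_1+e_0\hat F')\Big]
&=\hat\nu_K\hat U_1\hat U_2\big[e_0-e_1+e_0e_1(i\theta t-r)\big]\\
&=-e_0e_1\hat U_1\hat U_2\cdot r\hat\nu_K .
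\end{align*}
The factor $e_0e_1\hat U_1\hat U_2$ is a characteristic function. By $(\ast)$, the two laws are $O(T^{-2})$ apart. Thus \eqref{eq:lecam} applies with $\Delta=m^2/h\asymp\kappa/\beta^2$, which completes the proof.
\end{proof}

\end{document}
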